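# Breadth-First and Greedy Abstraction Refinement Can Need a Tower of Exponentials, Even with Optimal Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive abstraction refinement plans in a Markov decision process by starting from a search tree that merges all random outcomes and splitting its nodes one at a time. The known guarantee for this approach, due to Hostetler, Fern, and Dietterich, matches the guarantee for search without abstraction. We ask how much it could improve if every refinement were chosen well. We study finite-horizon problems with two actions in an idealized model without sampling or pruning. Values are exact, a node is split only if this raises its value, and the split is the best of all binary partitions.

The answer depends on the order in which nodes are selected. With depth $d$ and stochastic branching factor $B$, where $d\ge\log^*B+O(1)$, breadth-first and variance-guided selection build $(2B)^{d-\log^*B\pm O(1)}$ nodes in the worst case before the regret at the root falls below $1/8$. The lower bound is for $B\ge8$ a power of two. Optimal splits thus save only about $\log^*B$ levels of the ground tree. When $B$ is unrestricted, the worst case is a tower of exponentials of height $d\pm O(1)$, and the same holds for the greedy rule that most reduces the total error of the root action values. In contrast, for every $B$, uniformly random selection reaches any fixed regret with any fixed confidence using $2^{O(d^2)}$ nodes, and deepest-first selection reaches zero regret with fewer than $4^d$.

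## 1. Introduction

A lookahead tree for a Markov decision process (MDP) branches on actions and on their random outcomes. With action set $\mathcal A$, at most $B$ outcomes per action, and depth $d$, it has up to $(|\mathcal A|B)^d$ nodes. State abstraction shrinks the tree by merging outcomes, but a planner rarely knows in advance which outcomes can be merged safely.

The PARSS algorithm (Hostetler, Fern, & Dietterich, 2015, 2017) finds an abstraction during search. It first merges everything. It then alternates between a Select step, which picks an abstract node, and a Refine step, which divides that node in two. Its analysis follows the process until no merged states remain, and so recovers the worst-case cost of ordinary sparse sampling. Hostetler et al. (2017, §5.3) leave the rate of improvement along the way to experiments. They compare breadth-first, uniform and variance-guided selection, and they propose learning to control refinement as future work.

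There is reason to hope for a much better guarantee. With two actions, a lossless abstraction with two outcomes per action always exists. The weakness of breadth-first selection that Hostetler et al. identify is that it splits nodes that need no splitting. One might therefore expect a small tree once such splits are excluded and the remaining ones are made optimally.

We show that this expectation fails, and we determine by how much. Our model has two actions, exact values and no pruning. It splits only nodes whose value can be raised, and it always uses a split that raises that value most. Let $\mathrm{twr}(0)=1$ and $\mathrm{twr}(k+1)=2^{\mathrm{twr}(k)}$, and let $\log^*B$ be the least $k$ with $\mathrm{twr}(k)\ge B$. Table 1 lists the results.

| Selection rule | Branching at most $B$ | Unrestricted branching |
|---|---|---|
| Any | $\le(2B)^{d-\log^*B+5}$ | $\le\mathrm{twr}(d+3)$ |
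| Breadth-First, Variance | $\ge(2B)^{d-\log^*B-4}$ | $\ge\mathrm{twr}(d-4)$ |
| Greedy | $\ge B^{d-\log^*B-6}$ | $\ge\mathrm{twr}(d-7)$ |
| Uniform (with probability 0.99) | $\le 2^{O(d^2)}$ | $\le 2^{O(d^2)}$ |
| Deepest-First | $<4^d$ | $<4^d$ |

*Table 1: Worst-case number of nodes built in the idealized model before the root regret falls below $1/8$, with rewards in $[0,1]$ per step. We take $d\ge10$. In the middle column, $B\ge8$ is a power of two and $d\ge\log^*B+7$.*

The lower bounds come from a cascade. Splitting a node lets the agent act differently in its two halves. The parent must then predict what is best in each half, which makes further splits of the parent useful. A tree of splits at one level can force a *sequence* of about as many splits at the level above, so the number of nodes is exponentiated once per level.

Section 2 gives background, and Section 3 defines the model and bounds the tree size under every selection rule. Section 4 presents the lower bounds. Section 5 analyzes the two rules that avoid them. We discuss related work in Section 6 and conclude in Section 7. The longer proofs are in Appendix A.

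## 2. Background

### 2.1 MDPs over Histories

We consider finite undiscounted MDPs with actions $\{+,-\}$, which we identify with $\pm1$. Decisions are made at depths $0,\dots,d-1$, starting from $s_0$. The states are the state-action histories of positive probability. Rewards $R(h,a)$ lie in $[0,1]$, and each action has at most $B$ outcomes. We write $\Pr(h)$ for the product of the transition probabilities along $h$, and $\Pr(X)=\sum_{h\in X}\Pr(h)$. The value functions $V^\pi$, $V^*$ and $Q^*$ are defined as usual.

### 2.2 History Aggregation

An *abstraction* $\chi$ partitions the histories so that equivalent histories have equivalent parents and the same last action (Hostetler et al., 2017). Its classes form a tree. We call them *nodes* and write $|\chi|$ for their number. The coarsest abstraction $\top$ has one node per action sequence.

A *$\chi$-policy* plays a single action in each node. For a subset $X$ of a node, define
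$$W(X)=\max_{\chi\text{-policies }\pi}\ \sum_{h\in X}\Pr(h)V^\pi(h).$$
If $K(H,a)$ denotes the children of node $H$ under action $a$, then
$$W(H)=\max_a\Big[\sum_{h\in H}\Pr(h)R(h,a)+\sum_{G\in K(H,a)}W(G)\Big].\tag{1}$$
Thus $W(H)/\Pr(H)$ is the abstract value of $H$ under the exact weight function $\mu^*(H,h)=\Pr(h)/\Pr(H)$ of Hostetler et al.

At the root we denote the bracket in (1) by $Q_\chi(s_0,a)$. It never exceeds $Q^*(s_0,a)$. The abstraction recommends an action $\hat a$ maximizing $Q_\chi(s_0,\cdot)$, and its *regret* is $V^*(s_0)-Q^*(s_0,\hat a)$.

A node is *consistent* if some action is optimal in all of its histories. If every node is consistent, then $\chi$ is a $\pi^*$-irrelevance abstraction (Li, Walsh, & Littman, 2006). In that case $Q_\chi=Q^*$ at the root and the regret is zero.

## 3. Abstraction Refinement with Optimal Splits

### 3.1 The Refinement Model

**Definition 1.** A *split* of a node $H$ is a partition into nonempty sets $X$ and $Y$. Applying it replaces $H$ by $X$ and $Y$ and divides every descendant of $H$ according to ancestry, discarding empty parts. Its *gain* is $W(X)+W(Y)-W(H)\ge0$. A *best split* has the largest gain, which we denote by $g(H)$, with $g(H)=0$ for singletons. The node is *improvable* if $g(H)>0$.

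Applying the split leaves $W(X)$ and $W(Y)$ unchanged, so the gain is the value actually added at $H$.

**Definition 2.** A *run* starts from $\top$. While improvable nodes exist, it selects one and applies a best split.

We compare five selection rules, each restricted to improvable nodes. Our results hold however ties among nodes or splits are broken.

- **Breadth-First** selects a shallowest node.
- **Variance** selects a node maximizing $\frac12\sum_a\mathrm{Var}_{h\sim\mu^*(H,\cdot)}Q^*(h,a)$.
- **Uniform** selects a node uniformly at random.
- **Greedy** selects a node whose best split most increases $\Phi(\chi)=\sum_aQ_\chi(s_0,a)$.
- **Deepest-First** selects a deepest node.

The first three are the rules of Hostetler et al. (2017, §6.1), with exact values in place of estimates. By (1), the effect on $\Phi$ of splitting a given node is a nondecreasing function of the gain. Greedy therefore maximizes $\Phi$ over all nodes and all splits.

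**Lemma 1.** *For every node $H$,*
$$W(H)+g(H)=\max_{\pi,\pi'}\sum_{h\in H}\Pr(h)\max\{V^\pi(h),V^{\pi'}(h)\},\tag{2}$$
*where $\pi,\pi'$ are $\chi$-policies. Suppose that $H$ is improvable, $(X,Y)$ is a best split, and $\pi_X,\pi_Y$ attain $W(X),W(Y)$. Then this pair attains (2). The difference $V^{\pi_X}-V^{\pi_Y}$ is nonnegative on $X$, nonpositive on $Y$, and not identically zero on either.*

*Proof.* Given $\pi$ and $\pi'$, divide $H$ according to which has the larger value. This shows that the left side of (2) is at least the right side. If $g(H)=0$, taking $\pi=\pi'$ gives equality. Otherwise the pair $\pi_X,\pi_Y$ gives the reverse inequality, and equality forces the stated signs. If the difference vanished on one part, a single policy would attain $W(X)+W(Y)$, contradicting $g(H)>0$. ∎

**Lemma 2.** *Suppose that all proper descendants of $H$ are consistent. Then $H$ is improvable if and only if it is inconsistent, and both parts of a best split are consistent.*

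*Proof.* Some $\chi$-policy is optimal everywhere below $H$. Hence $W(X)=\max_a\sum_{h\in X}\Pr(h)Q^*(h,a)$ for $X\subseteq H$. This equals $\sum_{h\in X}\Pr(h)V^*(h)$ exactly when $X$ is consistent, and is smaller otherwise. Since there are two actions, an inconsistent $H$ has a split into two consistent parts. ∎

By induction from the leaves, a run ends exactly when all nodes are consistent. Every run therefore ends with zero regret.

### 3.2 A Size Bound for Every Selection Rule

Making only best splits already bounds the tree independently of the size of the state space.

**Theorem 3.** *In every run, $|\chi|\le\mathrm{twr}(d+3)$ at all times. If $d\ge\log^*B$, then also $|\chi|\le(2B)^{d-\log^*B+5}$.*

*Proof.* Appendix A.1. ∎

The next section shows that only the additive constants in these bounds can be improved.

## 4. Lower Bounds

We say that a run *stalls until size $n$ with regret $r$* if it reaches an abstraction with at least $n$ nodes, and that abstraction and all earlier ones have regret $r$.

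Our two main constructions share a root. Action $+$ enters a problem whose transitions do not depend on the agent's actions. Action $-$ enters a deterministic branch in which the total reward is always $Q^*(s_0,+)-1/8$. That branch has no improvable nodes. An abstraction has regret $1/8$ whenever it underestimates $Q^*(s_0,+)$ by more than $1/8$. Both constructions use a parameter $\varepsilon>0$ that is sufficiently small in terms of $d$ and $B$.

### 4.1 Breadth-First and Variance Selection

In the *Forecast* problem, the agent receives a sequence of faint forecasts, each about the next. The information that matters arrives only at the end. A similar delay appears in the Saving problem of Hostetler et al. (2017), where the intervening randomness is irrelevant. Here all of it is slightly relevant.

Let $B=2^m$ with $m\ge3$, and let $L=d-4$. Set
$$m_L=3,\qquad m_t=\min\{m,\,2^{m_{t+1}-1}\},\qquad b_t=(m+1)^t.$$
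A sign vector is *even* if the product of its entries is $+1$. For each $t<L$, choose distinct even vectors $z_{t,1},\dots,z_{t,m_t}\in\{\pm1\}^{m_{t+1}}$, which we call *marked*. Fix constants $\frac12\ge\sigma_1>\dots>\sigma_L>\frac14$.

- At each depth $t=1,\dots,L$, the agent sees $x_t\in\{\pm1\}^{m_t}$. It earns $\frac12$ for playing $+$, and a further $\sigma_t$, whatever it plays, if $x_t$ is even.
- The vector $x_1$ is uniform. Given $x_t$, the probability of $x_{t+1}$ is proportional to $1+\varepsilon^{jb_t}x_t[j]$ if $x_{t+1}=z_{t,j}$, and to $1$ if $x_{t+1}$ is unmarked.
- At depth $L+i$, for $i=1,2,3$, the agent sees a sign $y_i$, which independently equals $x_L[i]$ with probability $(1+\varepsilon^{ib_L})/2$. It earns $\frac18$ for playing $y_i$.

An optimal agent ignores every $x_t$ and reads off the signs $y_i$. Nevertheless, both rules separate all histories of depth at most $L$ before they split on any $y_i$.

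**Theorem 4.** *Let $B\ge8$ be a power of two and let $d\ge\log^*B+4$. On Forecast, every Breadth-First run and every Variance run stalls until size $B(2B)^{d-\log^*B-4}$ with regret $1/8$. For $d\ge7$ and $B=\mathrm{twr}(d-4)$, this size is $\mathrm{twr}(d-4)$.*

*Proof.* Appendix A.2. ∎

### 4.2 Greedy Selection

Misleading Greedy takes a different idea, because deeper nodes have better information about later rewards. In the *Relay* problem, information passes from level to level with little noise. A shallow split captures almost as much of it as a deep split, and it serves twice as many branches.

Let $B=2^{m+1}$ with $m\ge2$, and let $L=d-7$. Set $m_0=0$, $m_L=2$, and $m_t=\min\{m,\,2^{m_{t+1}}-1\}$ for $1\le t<L$. List all finite sign strings as $w_1,w_2,\dots$ in order of length, starting with the empty string.

For $t=1,\dots,L$, the vector $x_t\in\{\pm1\}^{m_t}$ is generated one bit at a time. Suppose that the bits generated so far spell $w_j$.

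- If $j\le m_{t-1}$, the next bit is a *copy* of $x_{t-1}[j]$, flipped independently with probability $\eta_t=10^{-t}$.
- If $j>m_{t-1}$, the next bit is a *fresh* fair sign, with label $(t,j)$.

Number the possible labels $L+2,L+3,\dots$ in lexicographic order. The *rank* of a fresh bit is the number of its label, and a copy inherits the rank of its source. The observations and rewards are as follows.

- At each depth $t=1,\dots,L+1$, the agent sees an independent fair sign $c_t$, called the *cue*, together with $x_t$ if $t\le L$. It earns $\varepsilon^t$ for playing $c_t$.
- At depth $L+1+i$, for $i=1,2$, it makes a *guess*. It earns $\varepsilon^q$ for playing $x_L[i]$, where $q$ is the rank of that bit.
- At depth $L+4$, it either takes a reward of $\frac15$ or gambles. A fair sign is shown at each of the last two depths, and the gamble pays $\frac13$ if the agent plays the sign shown both times.

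No single split makes the gamble attractive, so Greedy postpones it while any other split increases $\Phi$. The work lies in showing how long such splits remain available.

**Theorem 5.** *Let $B\ge8$ be a power of two and let $d\ge\log^*B+7$. On Relay, every Greedy run stalls until size $B^{d-\log^*B-6}$ with regret $1/8$, although each split up to that point strictly increases $\Phi$. For $d\ge10$ and $B=\mathrm{twr}(d-7)$, this size is $\mathrm{twr}(d-7)$.*

*Proof.* Appendix A.3. ∎

In both constructions, every split made during the stall tests a single bit shown at that depth. The lower bounds therefore persist if the gain is maximized only over such decision tree splits.

### 4.3 Ignoring Small Gains

The gains in these constructions are tiny, which suggests imposing a threshold. Stopping Greedy once the increase in $\Phi$ is small only truncates the run of Theorem 5. For Breadth-First, consider the variant that selects a shallowest node with $g(H)\ge\tau\Pr(H)$ and halts if there is none. Every choice of threshold leaves a doubly exponential lower bound or a wrong answer.

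**Proposition 6.** *For every odd $d\ge5$, there is an MDP with total reward in $[0,1]$ on which, for every $\tau>0$, this variant either has regret $1/2$ throughout its execution or stalls until size $2^{2^{(d-3)/2}}$ with regret $1/2$.*

*Proof.* Write $d=2w+1$ and $n=2^{w-1}$. After root action $+$, the agent sees $2w$ fair signs in turn and earns $1$ at the end if it has played each of them. After root action $-$, it sees a uniform $x\in\{0,1\}^n$. Its $2w$ actions then spell a *plan* $(i,v)$ with $0\le i\le n$ and $v\in\{0,1\}^w$. The plan pays $r_i=\frac38+\frac i{8n}$ if $v$ equals the $w$ bits of $x$ ending at position $i$, padded on the left with zeros. All other outcomes pay $0$. Thus $Q^*(s_0,+)=1$ and $Q^*(s_0,-)=\frac12$, while $Q_\chi(s_0,-)\ge\frac38$ always.

Initially, each node under $+$ has $g(H)\le W(H)=2^{-2w}\Pr(H)$. If $\tau>2^{-2w}$, none is ever split, and the recommendation remains $-$.

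Now let $\tau\le2^{-2w}$, so that $\tau\le\frac1{8n}$. Consider a depth-1 node under $-$ that fixes exactly the first $i<n$ bits of $x$ and has no splits below it. Its conditional value is $r_i$. A plan with index $i+j>i$ succeeds with probability $0$ or $2^{-\min(j,w)}$. We compare the pairs of plans in (2).

- A pair containing a plan of index at most $i$ is worth at most $r_i+\max_{1\le j\le n}\frac j{8n}2^{-\min(j,w)}\le r_i+\frac1{16n}$.
- The two plans of index $i+1$ that agree with the fixed bits are together worth $r_i+\frac1{8n}$.
- Any other pair succeeds with probability at most $\frac34$, and so is worth at most $\frac38$.

The unique best split therefore tests bit $i+1$, and it passes the threshold. All $2^n$ values of $x$ are separated before any deeper node is split. Until then, $Q_\chi(s_0,+)\le2^{1-2w}<\frac38$. ∎

## 5. Selection Rules That Avoid the Tower

### 5.1 Deepest-First Selection

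Deepest-First performs backward induction. It splits a node only when the policy below that node is final.

**Proposition 7.** *Every Deepest-First run ends with fewer than $4^d$ nodes.*

*Proof.* When $H$ is selected, no deeper node is improvable, so Lemma 2 shows inductively that all deeper nodes are consistent. By the same lemma, both parts of $H$ are consistent after the split. Consistency passes to subsets, so neither part, nor any piece of it created by splitting an ancestor, becomes improvable again. Hence $|K(G,a)|\le2$ for every node $G$ and action $a$, and $|\chi|\le\sum_{t<d}4^t$. ∎

### 5.2 Uniform Selection

Uniform selection performed poorly in the experiments of Hostetler et al. (2017). In our model, its worst case is far better than that of the two rules that beat it there.

**Theorem 8.** *Let $\lambda,\delta\in(0,1)$. With probability at least $1-\delta$, a Uniform run reaches an abstraction with at most*
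$$\frac{2^{d+1}}{\delta}\Big(\frac{d\,4^d}{\lambda\delta}\Big)^{2d}$$
*nodes such that it and all later abstractions have regret at most $\lambda$.*

*Proof.* Let $\Delta(H)=\sum_{h\in H}\Pr(h)V^*(h)-W(H)\ge0$. Let $\Lambda_t$ be the sum of $\Delta$ over the nodes of depth $t$, with $\Lambda_d=0$. No split increases any $\Lambda_t$. The regret is at most $\sum_a[Q^*(s_0,a)-Q_\chi(s_0,a)]=\Lambda_1$.

Let $\pi_a$ play $a$ at $H$ and then attain $W$ at each child. For every $h\in H$,
$$\max_aV^{\pi_a}(h)\ge V^*(h)-\sum_a\big[Q^*(h,a)-V^{\pi_a}(h)\big].$$
Weighting by $\Pr(h)$, summing, and applying (2) gives $g(H)\ge\Delta(H)-\sum_a\sum_{G\in K(H,a)}\Delta(G)$. The gains at depth $t$ therefore sum to at least $\Lambda_t-\Lambda_{t+1}$.

Embed the run in continuous time by splitting each improvable node at rate $1$. The sequence of splits has the same law as under Uniform. The drift of $\Lambda_t$ is at most $\Lambda_{t+1}-\Lambda_t$, so $\Psi=\sum_{t=1}^{d-1}2^t\Lambda_t$ has drift at most $-\Psi/2$. Initially $\Lambda_t\le d2^t$ and $\Psi\le d4^d$. At time $s$, then, $\mathbb E\Lambda_1\le\frac12d4^de^{-s/2}$.

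Splitting $H$ adds at most as many nodes as its subtree contains, and each node lies in at most $d$ subtrees. Hence $|\chi|$ has drift at most $d|\chi|$, and $\mathbb E|\chi|\le2^de^{ds}$. Take $e^{s/2}=d4^d/(\lambda\delta)$ and apply Markov's inequality to $\Lambda_1$ and to $|\chi|$. ∎

## 6. Related Work

The closest work is that of Hostetler et al. (2015, 2017), from which we take the refinement framework and three of the selection rules. Their Proposition 6 (2017) bounds the samples drawn by PARSS by $(|\mathcal A|C)^d$ at sampling width $C$. Our model removes sampling and pruning, and replaces their splitting heuristic with the exact gain. Our theorems thus concern the order of refinement. They are not sample complexity bounds for PARSS at a fixed width, or for planning in general. Indeed, sparse sampling attains any fixed regret with $2^{O(d\log d)}$ samples (Kearns, Mansour, & Ng, 2002).

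Finney, Gardiol, Kaelbling, and Oates (2002) observed a related feedback in experiments with UTree (McCallum, 1996): larger trees support more complex policies, which call for still larger trees. Guan, Maity, and Tsiotras (2026) refine and coarsen MDP abstractions by one-step lookahead, and they bound the loss of a fixed partition. In classical planning, Speck and Seipp (2022) show that the refinement strategy matters both theoretically and empirically. We know of no earlier tower lower bound, or matching upper bound, for value-guided refinement of search trees.

Greedy splitting has been studied closely for decision trees. Blanc, Lange, and Tan (2020) show that a top-down heuristic can need $2^{\Omega(s)}$ leaves to represent a function with a tree of size $s$, and $s^{\tilde\Omega(\log s)}$ leaves to approximate one. That setting has one partition and a fixed target. Here the partitions at deeper levels keep changing the target for the levels above, and the loss compounds even when arbitrary splits are allowed.

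Tower growth from repeated refinement is familiar from the regularity lemma, where Gowers (1997) showed that small partitions may not exist. In our problems a small lossless abstraction does exist, and the selection rule misses it. The generator in Relay, with one parameter for each prefix, follows the idea of a Pólya tree (Mauldin, Sudderth, & Williams, 1992).

## 7. Summary and Future Work

We analyzed progressive refinement with two actions, exact values and optimal splits. Under breadth-first or variance-guided selection, these advantages save $\log^*B\pm O(1)$ levels of the ground tree in the worst case. Greedy control also needs a tower of height $d\pm O(1)$ when branching is unrestricted. A learned controller would therefore inherit this worst case even if it perfectly maximized the immediate improvement in the root action values. Uniform and deepest-first selection avoid the tower.

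Several questions remain. We do not know whether the $2^{O(d^2)}$ bound for Uniform is tight. Theorem 5 does not cover rules that score a split by its gain per added node. It would also be useful to know how much of the deepest-first guarantee survives finite sampling and pruning.

## Appendix A. Proofs

### A.1 Proof of Theorem 3

The *height* of a node of depth $t$ is $d-t$. A *$k$-run* starts from one node of height $k$ with no splits below it. Each step either applies a best split to an improvable node at any level, or deletes some histories of height $k$ together with their descendants. Deletions describe what happens when an ancestor is split and we follow one part.

Let $N_1=2$ and $N_k=2^{80N_{k-1}^3}$. We claim that every $k$-run makes fewer than $N_k$ splits and always has at most $N_k$ nodes.

**Base case.** For $k=1$, Lemma 2 shows that at most one split occurs.

**Inductive step.** Put $N=N_{k-1}$. Call a split *upper* if it occurs at height $k$, and *lower* otherwise. Record the evolution of the height-$k$ nodes in a tree, with a binary vertex for each upper split and a unary vertex for each lower split beneath the node concerned.

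Along one path of this record, the forest under each of the two actions undergoes a $(k-1)$-run. The path therefore has at most $2N-2$ unary vertices, and the subtree of its current node has at most $2N+1$ nodes.

Cutting the record at its unary vertices leaves binary *blocks*. We bound the number of leaves of a block. Let $H$ be its initial node. For each node $G$ then in the subtree of $H$, each action $a$, and each $h\in H$, put
$$\xi_{G,a}(h)=\sum_{h'\in G,\ h'\text{ extends or equals }h}\frac{\Pr(h')}{\Pr(h)}R(h',a).$$
This defines $\xi(h)\in\mathbb R^p$ with $p\le4N+2\le5N$.

Within the block, every available policy is the restriction of a policy $\pi$ available at its start. Its value is $V^\pi(h)=\langle e_\pi,\xi(h)\rangle$, where $e_\pi\in\{0,1\}^p$ indicates the pairs $(G,a)$ such that $\pi$ plays the actions leading to $G$ and then plays $a$. By Lemma 1, the two parts of each split are weakly separated by a hyperplane through the origin with normal in $\{-1,0,1\}^p$. Each part has a point strictly on its side.

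Assign the cone $\mathbb R^p$ to $H$. At each split, intersect the current cone with the two closed halfspaces. Each cone contains the vectors $\xi(h)$ of its node. Each also has nonempty interior, because the interior of its parent cone is dense in that cone and the parent has points strictly on both sides.

The leaf cones have disjoint interiors, so they contain distinct regions of the arrangement of all such hyperplanes. An arrangement of $n$ hyperplanes in $\mathbb R^p$ has at most $\sum_{i\le p}\binom ni\le(n+1)^p$ regions (Matoušek, 2002, §6.1). Here $n<3^p$, so a block has at most $3^{25N^2}$ leaves.

Each path meets at most $2N-1$ blocks. The record therefore has at most $M=3^{25N^2(2N-1)}$ leaves. There are at most $(2N+1)M$ nodes, and at most $M-1+(2N-2)M$ splits. Since $(2N+1)M\le3^{50N^3}\le N_k$, the claim follows.

**Solving the recurrence.** The numbers $u_k=250N_k^3$ satisfy $u_k\le2^{u_{k-1}}$ and $u_1=2000\le\mathrm{twr}(4)$. Thus $N_k\le\mathrm{twr}(k+3)$. A run is a $d$-run, which proves the first bound.

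For the second, let $k=\log^*B-4$. If $k\le0$, the bound follows from $|\chi|\le(2B)^d$. Otherwise $N_k\le\mathrm{twr}(\log^*B-1)<B$. There are at most $(2B)^{d-k}$ nodes of height $k$, and at most that many above them. The subtree of each height-$k$ node is part of a $k$-run, obtained by following its ancestors back in time, so it has fewer than $B$ nodes. Hence $|\chi|\le(1+B)(2B)^{d-k}\le(2B)^{d-k+1}$. ∎

### A.2 Proof of Theorem 4

We work below root action $+$. Asymptotic notation refers to $\varepsilon\to0$ with $d$ and $B$ fixed. There are finitely many abstractions and splits, so one small $\varepsilon$ suffices for all comparisons.

Call $\chi$ *cubical* if every split so far occurred at some depth $t\le L$ and tested one coordinate of $x_t$. A node of depth $t\le L$ then consists of an action sequence and a product $X_1\times\dots\times X_t$ of subcubes, where $X_s$ is the last factor of its depth-$s$ ancestor. A coordinate is *free* in a subcube if it takes both values there. In Steps 1–4, $\chi$ is cubical.

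**Step 1: The value of a set.** Let $H$ have depth $t\le L$, and let $\emptyset\ne X\subseteq H$. A policy attaining $W(X)$ plays $+$ at every node of depth at most $L$ that it reaches. Otherwise, switching to $+$ there and through depth $L$ would gain at least $\frac12$, lose at most $\frac38$ in the last three steps, and leave the parity rewards unchanged.

What remains is to choose one sign for each pair $(F,i)$, where $F$ is a depth-$L$ node reached from $H$ by $+$ actions and $i\in\{1,2,3\}$. For such a pair, let $X_1,\dots,X_L$ be the factors of $F$, and define
$$\varphi_L(x)=\tfrac1{16}\varepsilon^{ib_L}x[i],\qquad\varphi_s(x)=\sum_{x'\in X_{s+1}}P(x'\mid x)\,\varphi_{s+1}(x').$$
Given $x_L$, playing $a$ at depth $L+i$ earns $\frac1{16}+a\varphi_L(x_L)$ in expectation. Therefore
$$W(X)=A(X)+\sum_{(F,i)}\Big|\sum_{h\in X}\Pr(h)\,\varphi^{F,i}_t(x_t)\Big|,\tag{3}$$
where $A$ is additive in $X$ and so does not affect gains.

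**Step 2: The leading terms.** Fix $(F,i)$ and put $j_L=i$. For $s<L$, let $j_s$ be the least $j$ with $z_{s,j}\in X_{s+1}$, if there is one. Call the pair *live at $t$* if $j_s$ exists and is free in $X_s$ for all $s=t,\dots,L$.

We claim that a pair live at $t$ satisfies, on $X_t$,
$$\varphi_t(x)=\kappa_t\,\varepsilon^{E_t}\big(x[j_t]+O(\varepsilon^{b_t})\big),\qquad E_t=\sum_{s=t}^Lj_sb_s,\tag{4}$$
with $\kappa_t\ne0$ independent of $\varepsilon$. We also claim that for every other pair, the sign of $\varphi_t$ (positive, negative or zero) is constant on $X_t$.

Both claims are immediate for $t=L$. Let $t<L$. If the pair is not live at $t+1$, then $\varphi_t$ inherits a constant sign.

Suppose that it is live at $t+1$. Let $Z(x)=2^{m_{t+1}}+O(\varepsilon^{b_t})$ be the normalizing constant of $P(\cdot\mid x)$. If $X_{t+1}$ has no marked point, then $Z(x)\varphi_t(x)$ does not depend on $x$, so the sign is constant. Otherwise,
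$$\frac{Z(x)\varphi_t(x)}{\kappa_{t+1}\varepsilon^{E_{t+1}}}=\sum_{x'\in X_{t+1}}x'[j_{t+1}]+\sum_{j:\,z_{t,j}\in X_{t+1}}\varepsilon^{jb_t}\,x[j]\,z_{t,j}[j_{t+1}]+O(\varepsilon^{b_{t+1}}).$$
The first sum vanishes because $j_{t+1}$ is free. Since $b_{t+1}\ge(j_t+1)b_t$, the term $j=j_t$ dominates and we obtain (4). If $j_t$ is free in $X_t$, the pair is live. If it is not, (4) gives a constant sign. This proves both claims.

**Step 3: Best splits.** Pairs of constant sign contribute nothing to any gain computed from (3). A node with no live pair is therefore not improvable.

Suppose that $H$ has a live pair, and let $E$ be the least exponent $E_t$ among its live pairs. The numbers $j_s$ are digits of $E_t$ in base $m+1$, so all live pairs with exponent $E$ have the same $j_t=j$. As $\varepsilon\to0$, the probabilities of the histories in $H$ tend to a common positive limit. Also $\sum_{h\in H}x_t[j]=0$. The gain of a split $(X,Y)$, divided by $\varepsilon^E$, thus tends to a fixed positive multiple of
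$$\Big|\sum_{h\in X}x_t[j]\Big|+\Big|\sum_{h\in Y}x_t[j]\Big|.$$
Splitting on $x_t[j]$ uniquely maximizes this expression and makes it positive. Hence $H$ is improvable exactly when it has a live pair, and its best split keeps $\chi$ cubical.

**Step 4: The order of selection.** At depth $t\le L$, the value $Q^*(h,a)$ equals $\sigma_t\mathbb 1[x_t\text{ even}]+o(1)$ plus a term depending only on $t$ and $a$. An improvable node has a free coordinate in its last factor, so half of that factor is even. Its Variance score tends to $\sigma_t^2/4>1/64$. Nodes deeper than $L$ have scores at most $1/256$.

Consequently, while some node of depth at most $L$ is improvable, both rules select a shallowest improvable node. The abstraction stays cubical up to and including the first abstraction $\chi^\circ$ in which no such node is improvable.

A cubical abstraction ignores the signs $y_i$. It underestimates $Q^*(s_0,+)$ by $\frac3{16}-o(1)>\frac18$, and so has regret $\frac18$.

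**Step 5: The size of $\chi^\circ$.** We show by downward induction that the last factor of every node of depth $t\le L$ in $\chi^\circ$ is a singleton. For $t=L$, a free coordinate would give a live pair.

Let $H$ have depth $t<L$, and fix $j\le m_t$. By induction, some child of $H$ under $+$ has last factor $\{z_{t,j}\}$. At each earlier time, consider the node $H'\supseteq H$ and its child under $+$ whose last factor contains $z_{t,j}$. That factor changes only when the child itself is split, and then it is halved.

At some time, therefore, a child $G$ with last factor $\{z_{t,j},z'\}$ was selected. The vector $z'$ differs from $z_{t,j}$ in one coordinate, so it is odd and unmarked. Since $G$ was improvable, it had a pair live at $t+1$, and this pair has $j_t=j$. By Step 4, $H'$ was not improvable at that time. Hence $j$ was not free in $H'$, and it is not free in $H$. This completes the induction.

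It follows that $\chi^\circ$ separates all histories of depth at most $L$. Induction on $i$ gives $m_{L-i}\ge\min\{m,\mathrm{twr}(i)+2\}$. Since $\mathrm{twr}(\log^*B-1)\ge m$, we have $m_t=m$ for all $t\le t^*=d-\log^*B-3$. Depth $t^*$ alone has $2^{t^*-1}B^{t^*}=B(2B)^{d-\log^*B-4}$ nodes. ∎

### A.3 Proof of Theorem 5

We again work below root action $+$, since the other action contributes a constant to $\Phi$. The transition probabilities do not depend on $\varepsilon$. The value of a policy is therefore a polynomial $\sum_kp_k\varepsilon^k$, where:

- $p_0$ is the expected reward from the last three depths;
- $p_t$, for $1\le t\le L+1$, is the probability of playing the cue $c_t$;
- $p_q$, for $q\ge L+2$, is the expected number of correct guesses of rank $q$.

There are finitely many policies. For small $\varepsilon$, their values are ordered lexicographically by $(p_0,p_1,\dots)$.

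**Step 1: The gamble.** Suppose that all splits so far occurred at depth at most $L+1$, and apply at most one arbitrary further split. If the split is at depth $L+6$, the action at depth $L+5$ still ignores the sign shown there. In all other cases, the action at depth $L+6$ ignores the sign shown there. The gamble is thus worth at most $\frac16$, and the largest possible $p_0$ is $\frac15$. Since $\frac13-\frac15>\frac18$, the regret is $\frac18$. All splits identified below occur at depth at most $L+1$, so this step applies throughout.

**Step 2: The cues.** Call a history *matched* if every action already taken at depths $1,\dots,L+1$ equals its cue. We claim that Greedy first splits the matched nodes on their cues, in order of depth.

Suppose that this has been done at depths less than $t$, and perhaps for some nodes at depth $t$. Then $p_0,\dots,p_{t-1}$ can be maximized simultaneously. Subject to this, the best $p_t$ is $\sum_G\max_b\Pr(G\cap\{c_t=b\})$, summed over the matched nodes of depth $t$. A shallower split does not change this sum, because $c_t$ is independent of the past. A deeper split does not change it either. At an unsplit matched node of depth $t$, the split on $c_t$ uniquely gives the largest increase. This proves the claim.

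**Step 3: The bits of one rank.** Ranks increase strictly along each $x_t$. Indeed, the index $j$ of the prefix increases with its length, the ranks of the copies increase by induction on $t$, and the fresh bits come last and have larger, increasing labels.

Fix a rank $q$ with label $(r,j)$. Put $u_r=w_j$ and $u_{t+1}=w_{|u_t|+1}$. Then $|u_t|<m_t$ for all $t\ge r$, because $m_t\le2^{m_{t+1}}-1$. Let $\mathcal E_t$ be the event that $x_s$ begins with $u_s$ for all $s=r,\dots,t$. The vector $x_t$ has a bit of rank $q$ exactly when $t\ge r$ and $\mathcal E_t$ occurs. That bit, which we call $\beta_t$, is the one following $u_t$.

Given a history of depth $t$ in $\mathcal E_t$, the probability of $\mathcal E_{t+1}$ depends only on the bits of $x_t$ indexed by proper prefixes of $u_{t+1}$. These indices are at most $|u_t|$, so the probability is constant on $\mathcal E_t$. It follows that, conditional on $\mathcal E_L$, the bit $\beta_r$ is fair and each later $\beta_t$ equals $\beta_{t-1}$ flipped with probability $\eta_t$. In both cases this holds whatever the history through depth $t-1$, where $t=r$ for the fair bit.

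**Step 4: The invariant.** Say that $\chi$ is *at stage $q$* if each node containing a matched history is specified by an action sequence, the cues shown so far, and a prefix of each $x_s$ shown so far. We say that the node *fixes* the bits in these prefixes, and we require the following.

1. All bits of rank less than $q$ are fixed, and no bit of rank greater than $q$ is fixed.
2. For $t>r$, the bit $\beta_t$ is fixed only if $\beta_{t-1}$ is fixed.
3. A node fixes the same bits of $x_s$ as its depth-$s$ ancestor.

Step 2 ends at stage $L+2$. At stage $q$, condition 1 implies that a matched node of depth at least $t$ lies inside $\mathcal E_t$ or is disjoint from it.

A *frontier node* is a matched node of depth $t\in[r,L]$ inside $\mathcal E_t$ that fixes $\beta_r,\dots,\beta_{t-1}$ but not $\beta_t$. Splitting it on $\beta_t$ preserves stage $q$. If there is no frontier node, all bits of rank $q$ are fixed and we pass to the next rank. It remains to show that, whenever frontier nodes exist, Greedy splits one of them on its bit $\beta_t$.

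**Step 5: Greedy's choice.** At stage $q$, all of $p_0,\dots,p_{q-1}$ can be maximized simultaneously, and one further split cannot raise them. A policy maximizes them by declining the gamble, playing all cues, and guessing every bit of rank less than $q$ correctly.

Call the nodes where such a policy makes a guess of rank $q$ the *targets*. They lie inside $\mathcal E_L$, and every history in a target is guessing $\beta_L$. The best attainable $p_q$ is
$$J=\sum_{\text{targets }G}\ \max_b\Pr(G\cap\{\beta_L=b\}).$$
A split changes $J$ only by dividing targets. Greedy chooses a split with the largest increase in $J$. Dividing a target that fixes $\beta_L$ has no effect, and every other target lies below exactly one frontier node.

Let $H$ be a frontier node of depth $t$, and let $M$ be the total probability of the targets below it. Let $\theta$ be the conditional probability in $H$ of the less likely value of $\beta_t$. Then $\theta=\frac12$ if $t=r$ and $\theta=\eta_t$ otherwise, so $\theta\ge\eta_t$. By conditions 1–3, the targets below $H$ are distinguished only by the cues $c_{t+1},\dots,c_{L+1}$ and the actions matching them. There are three ways to divide them.

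*Splitting $H$.* Put $\rho=\prod_{s=t+1}^L(1-2\eta_s)>0.9$. By Step 3, the parts of the targets below a set $X\subseteq H$ contribute
$$\frac M{2\Pr(H)}\Big(\Pr(X)+\rho\,\Big|\sum_{h\in X}\Pr(h)\beta_t\Big|\Big)$$
to $J$. The increase in $J$ is at most $\rho\theta M$, with equality exactly for the split on $\beta_t$.

*Splitting a proper descendant of $H$.* The affected targets share one value of $c_{t+1}$, so their total probability is at most $M/2$. In each of them, the less likely value of $\beta_L$ has conditional probability at most $\theta+\sum_{s>t}\eta_s\le\frac{10}9\theta$. The increase is at most $\frac59\theta M<\rho\theta M$.

*Splitting a proper ancestor of $H$.* By Step 3, the law of $\beta_L$ within a target below $H$ does not depend on the history through depth $t-1$. Both parts of the target have the same law, so its contribution to $J$ is unchanged. This applies to every frontier node below the ancestor, and the increase is zero.

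The largest increase is therefore positive, and it is attained only by splitting a frontier node on its bit $\beta_t$.

**Step 6: The size.** Greedy passes through all the stages, strictly increasing $\Phi$ at every split. At the end, the matched nodes fix all cues and all bits. Induction on $i$ gives $m_{L-i}\ge\min\{m,\mathrm{twr}(i)+1\}$, so $m_t=m$ for all $t\le t^*=d-\log^*B-6$. There are $B^{t^*}$ matched nodes at depth $t^*$. By Step 1, the regret has been $\frac18$ throughout. ∎
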